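# Sharing supply-side risk in power markets: Shapley charges, monotonicity and a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Shanbhag and Kim charge each generator for the risk of its own shortfall. This keeps the bidding game monotone, but the charges need not add up to the risk of the total shortfall, which is what the system operator bears. We determine which ways of dividing that risk leave the market tractable. We consider $g\ge2$ firms, a coherent risk measure on a finite sample space, and multi-period forward markets with affine prices, convex quadratic costs and polyhedral bid sets. A rule may be any continuous, non-negative division of each period's risk under which a firm with no shortfall pays nothing.

We prove that the Shapley rule is the only such rule with monotone marginal charges, and we then obtain a dichotomy. For Cournot firms, a weighted Shapley rule with $(\sum_j\lambda_j)(\sum_j\lambda_j^{-1})\le(g+2)^2$ leads to a monotone variational inequality in every market. With conditional value-at-risk, rational data and fixed $g$, an exact equilibrium can then be found in polynomial time. Under every other rule, finding an approximate equilibrium is PPAD-hard. For price-taking firms, and among anonymous rules, the Shapley rule is the only exception to this hardness result.

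**Keywords:** variational inequalities; Nash games; coherent risk measures; cost sharing; Shapley value; PPAD

## 1. Introduction

A generator that sells uncertain wind output in a forward market obliges the system operator to hold reserves. Kannan, Shanbhag and Kim [15] proposed to return this cost to the generators through an ex ante charge on the conditional value-at-risk (CVaR) of each bid's shortfall. They showed that the resulting game leads to a monotone variational inequality, and their algorithms rest on this property. They obtain it for risk terms that do not depend on the decisions of rivals.

The operator, however, is exposed to the *total* shortfall. When plants fail in different scenarios, stand-alone charges collect more than this exposure. Charges that add up to it must depend on the bids of rivals. They could be set pro rata, by seniority, or by one of many values from cooperative game theory. We ask which of these designs leave a market whose equilibria can be computed.

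### 1.1 A motivating example

Take two firms and two equally likely scenarios, and let $\rho$ be CVaR at level $1/2$, which is the larger of the two losses. Suppose firm $j$ bids $x_j$ and its plant fails in scenario $j$ only. The system's risk is $\max(x_1,x_2)$, while stand-alone charges collect $x_1+x_2$.

A simple repair is to refund the excess in shares $s$ and $1-s$. For general random shortfalls $L_1,L_2$, firm 1 then pays
$$\rho(L_1)-s\,[\rho(L_1)+\rho(L_2)-\rho(L_1+L_2)],$$
and firm 2 pays the remainder of $\rho(L_1+L_2)$. For every $s\in[0,1]$ the budget balances, each firm solves a convex problem, and an equilibrium exists.

These designs nevertheless differ sharply in multi-period markets. For two Cournot firms and rational $s$, equilibria can be computed in polynomial time if $|s-\tfrac12|\le\sqrt3/4$, and are PPAD-hard to approximate otherwise. For price-taking firms, the problem is hard for every $s\ne\tfrac12$.

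### 1.2 Outline and contributions

The division of a coherent risk measure [1] has mostly been studied through fairness axioms [6,7]. Its strategic side goes back to Hart and Mas-Colell [12] and Monderer and Shapley [19], who identify the Shapley value as the balanced rule that has a potential.

The closest results to ours are those of Chen, Roughgarden and Valiant [4] and Gopalakrishnan, Marden and Wierman [10]. They show that generalized weighted Shapley values are the only balanced rules that guarantee the *existence* of pure equilibria in finite cost-sharing games. With continuous bids and convex firm problems, existence is automatic and does not separate the rules. The relevant questions become monotonicity, uniqueness and computation, and they have a different answer. For instance, seniority rules pass the test of [10] and fail ours.

PPAD-hardness is known for network Cournot games with nonlinear demand [11] and for general finite games with coherent risk measures [9]. In our markets the game without the charge reduces to a convex quadratic program, so the hardness is caused by the sharing rule. To our knowledge, the following results are new.

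#### 1.2.1 Analysis of charging rules

Among continuous, non-negative, balanced rules that charge nothing for zero shortfall, only the Shapley rule has monotone marginal charges. With Rosen's weighted form of monotonicity [21], one obtains exactly the weighted Shapley rules (Theorem 3.2). We do not assume that the rule is symmetric, additive, homogeneous or differentiable, or that it has a potential. The conclusion is stable under approximate balance.

#### 1.2.2 A dichotomy for computation and uniqueness

Fix any rule in this class. If it is a weighted Shapley rule whose weights satisfy one explicit inequality, every market reduces to a monotone variational inequality. Otherwise, computing an equilibrium to a fixed additive accuracy is PPAD-hard (Theorem 4.6). Among rules that are convex in a firm's own shortfall, the same inequality decides whether strongly convex costs guarantee a unique equilibrium once the kinks of the charge are smoothed.

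The hard instances have a fixed number of firms and scenarios. They use many periods, and general linear constraints that link each firm's bids across periods.

The model is given in Section 2. Section 3 treats monotonicity and uniqueness, and Section 4 treats computation. Section 5 draws consequences for market design, and Section 6 concludes.

## 2. A market model with shared risk charges

We keep the forward market and the shortfall losses of [15], with three changes. Risk is charged on the total shortfall in each period. Bids may be linked across periods by linear constraints, of which the ramping constraints in [15, Section 5.6] are an example. Finally, real-time prices are exogenous, so that expected real-time payments are absorbed in the cost functions. Section 4.1 returns to the full two-settlement game.

### 2.1 Pricing and risk mechanisms

There are $g\ge2$ firms and a finite sample space $\Omega$. We fix a coherent risk measure $\rho:\mathbb R^\Omega\to\mathbb R$. Thus $\rho$ is convex, positively homogeneous and non-decreasing, and $\rho(Y+c)=\rho(Y)+c$ for constants $c$. The main example is [20]
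$$\mathrm{CVaR}_\tau(Y)=\min_m\Big\{m+\tfrac1{1-\tau}\mathbb E(Y-m)^+\Big\},\qquad 0<\tau<1.\tag{1}$$

A *profile* is a tuple $L=(L_1,\dots,L_g)$ of shortfalls $L_j\in\mathbb R_+^\Omega$. It is *positive* if all its entries are positive. The system's risk is $R(L)=\rho(\sum_jL_j)$. We write $(Y,L_{-j})$ for the profile with $L_j$ replaced by $Y$, and $L_S$ for the profile in which all firms outside $S$ have zero shortfall.

**Definition 2.1.** A *charging rule* is a continuous map $\xi$ from profiles to $\mathbb R^g_+$ such that $\xi_j(0,L_{-j})=0$. It is

- *balanced* if $\sum_j\xi_j=R$;
- *convex* if each $\xi_j$ is convex in $L_j$;
- *anonymous* if permuting the shortfalls permutes the charges.

A *market* has a finite set $\mathcal N$ of nodes, partitioned into periods $\mathcal N_1,\dots,\mathcal N_T$. A node is thus a location in a given period. Firm $j$ chooses bids $x_j=(x_{ij})_{i\in\mathcal N}$ in a non-empty polytope $X_j\subset\mathbb R_+^{\mathcal N}$, given by linear inequalities, at a convex quadratic cost $c_j(x_j)$. The price at node $i$ is $a_i-b_i\bar x_i$, where $b_i\ge0$ and $\bar x_i=\sum_jx_{ij}$. The shortfall of firm $j$ in period $t$ is
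$$L^t_j(x)(\omega)=\sum_{i\in\mathcal N_t}(x_{ij}-\mathrm{cap}^\omega_{ij})^+ .$$
Given charge rates $\kappa_t>0$, the firm maximizes
$$\pi_j(x)=\sum_{i}\Big[(a_i-b_i\bar x_i)x_{ij}+\tfrac{1-\vartheta}2b_ix_{ij}^2\Big]-c_j(x_j)-\sum_t\kappa_t\,\xi_j(L^t(x)).\tag{2}$$
The fixed rational parameter $\vartheta\in[0,1]$ describes conduct. Marginal revenue at node $i$ is the price less $\vartheta b_ix_{ij}$, so $\vartheta=1$ gives Cournot firms and $\vartheta=0$ gives price takers.

An *$\epsilon$-equilibrium* is a point of $X=\prod_jX_j$ at which no firm can gain more than $\epsilon$ by deviating. If each $\xi_j$ is convex and non-decreasing in $L_j$, the game is concave and an exact equilibrium exists [21].

A kink shared by several firms can produce a continuum of equilibria, as a shared constraint does. We therefore state uniqueness results for smoothed charges. Fix a random profile $Z$ with a $C^\infty$ density supported in $[1,2]^{g|\Omega|}$, and put
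$$\xi^\delta(L)=\mathbb E\,\xi(L+\delta Z),\qquad\delta>0 .$$
This function is smooth on a neighbourhood of the set of profiles, and $\xi^\delta\to\xi$ locally uniformly as $\delta\to0$.

### 2.2 Weighted Shapley rules

Let $\lambda\in(0,\infty)^g$. Give firm $j$ an independent exponential lifetime $E_j$ of rate $\lambda_j$, and let $S(r)=\{j:E_j>r\}$. Define
$$\Phi_\lambda(L)=\mathbb E\int_0^\infty R(L_{S(r)})\,dr,\qquad 
\mathrm{Sh}^\lambda_j(L)=\lambda_j\big[\Phi_\lambda(L)-\Phi_\lambda(0,L_{-j})\big].\tag{3}$$
These are the weighted potential and the weighted Shapley value of the coalitional game $S\mapsto R(L_S)$; see [12,14], and [17] for the use of exponential variables. Equal weights give the *Shapley rule*.

The function $\Phi_\lambda$ is a non-negative combination of the functions $R(L_S)$. It is therefore convex, positively homogeneous and non-decreasing. Conditioning on the first lifetime in $S$ to end gives
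$$\sum_{j\in S}\lambda_j\big[\Phi_\lambda(L_S)-\Phi_\lambda(L_{S\setminus j})\big]=R(L_S).\tag{4}$$
Hence $\mathrm{Sh}^\lambda$ is a balanced, convex charging rule.

**Lemma 2.2.** *Fix $L$ and $\alpha\ge0$. Let $v$ be a set function with $v(\emptyset)=0$ and*
$$\sum_{j\in S}\lambda_j[v(S)-v(S\setminus j)]\ge\alpha R(L_S)\quad\text{for all }S.$$
*Then $v(S)\ge\alpha\Phi_\lambda(L_S)$ for all $S$. The same holds with both inequalities reversed.*

*Proof.* Let $d(S)=v(S)-\alpha\Phi_\lambda(L_S)$. By (4), $(\sum_{j\in S}\lambda_j)\,d(S)\ge\sum_{j\in S}\lambda_jd(S\setminus j)$. Now use induction on $|S|$. The reversed case is identical. ∎

**Definition 2.3.** Positive weights $\lambda$ are *compatible* if
$$\Big(\sum_j\lambda_j\Big)\Big(\sum_j\lambda_j^{-1}\Big)\le(g+2\vartheta)^2 .\tag{5}$$
A rule is *compatible* if it equals $\mathrm{Sh}^\lambda$ for some compatible $\lambda$.

Equal weights are always compatible. By the Cauchy–Schwarz inequality, they are the only compatible weights when $\vartheta=0$.

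## 3. Monotonicity and uniqueness of equilibria

### 3.1 Monotone charges

**Definition 3.1.** A charging rule is *$\lambda$-monotone* if, at every positive profile $L$, one can choose subgradients $G_j(L)$ of $\xi_j(\cdot,L_{-j})$ at $L_j$ so that $\Gamma=(G_j/\lambda_j)_{j=1}^g$ satisfies
$$\langle\Gamma(L)-\Gamma(L'),L-L'\rangle\ge0\quad\text{for all positive }L,L'.$$

A monotone map need not be a gradient. However, a bounded monotone map behaves like the gradient of a sublinear function near zero and near infinity; at infinity this is the known description of the recession operator [2]. We show that balance forces these two functions to coincide. Monotonicity then determines the map at all intermediate scales.

**Theorem 3.2 (Monotone rules are Shapley rules).** *Let $\xi$ be a $\lambda$-monotone charging rule with $\alpha R\le\sum_j\xi_j\le\beta R$, where $0\le\alpha\le\beta$. Then, for all positive $L,L'$,*
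$$\langle\Gamma(L),L\rangle\ge\alpha\Phi_\lambda(L),\qquad\langle\Gamma(L),L'\rangle\le\beta\Phi_\lambda(L').\tag{6}$$
*A balanced charging rule is $\lambda$-monotone if and only if it equals $\mathrm{Sh}^\lambda$.*

*Proof.* *Step 1: reduction to one variable per firm.* Fix a positive $L$. For $y\in\mathbb R^g_+$ write $y\circ L=(y_jL_j)_j$, and put
$$f_j(y)=\xi_j(y\circ L)/\lambda_j,\qquad r(y)=R(y\circ L).$$
For $y>0$ put $\gamma_j(y)=\langle\Gamma_j(y\circ L),L_j\rangle$. The map $\gamma$ is monotone, and $\gamma_j(y)$ is a subgradient of $f_j(\cdot,y_{-j})$ at $y_j$.

Since $f_j(0,y_{-j})=0\le f_j(y)$, we have $\gamma_j(y)\ge0$. Also,
$$(s-y_j)\gamma_j(y)\le f_j(s,y_{-j})\le\beta r(s,y_{-j})/\lambda_j .$$
Letting $s\to\infty$ gives $\gamma_j(y)\le\beta\rho(L_j)/\lambda_j$. Thus $\gamma$ is bounded.

*Step 2: the limits at zero and infinity.* For $y\in\mathbb R^g$ define
$$\psi_0(y)=\limsup_{z\to0,\ z>0}\gamma(z)\cdot y,\qquad\psi_\infty(y)=\sup_{z>0}\gamma(z)\cdot y .$$
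Both functions are finite and sublinear, hence continuous. For $y,z>0$ and $\sigma>0$, monotonicity and boundedness give
$$\gamma(\sigma y)\cdot y\ge\gamma(z)\cdot y-C\|z\|/\sigma$$
with a constant $C$. It follows that
$$\gamma(\sigma y)\cdot y\ge\psi_0(y)\ \text{ for all }\sigma>0,\qquad\liminf_{\sigma\to\infty}\gamma(\sigma y)\cdot y\ge\psi_\infty(y).\tag{7}$$
Let $*\in\{0,\infty\}$, and let $p$ be a cluster point of $\gamma(\sigma y)$ as $\sigma\to*$. By definition, $p\cdot y'\le\psi_*(y')$ for all $y'$. By (7), $p\cdot y\ge\psi_*(y)$. Hence $p\in\partial\psi_*(y)$.

*Step 3: the budget controls both limits.* For $y>0$,
$$\frac{f_j(\sigma y)}\sigma=\int_0^{y_j}\gamma_j\big(\sigma(s,y_{-j})\big)\,ds .$$
The convex function $\psi_*(\cdot,y_{-j})$ is differentiable at almost every $s$. At each such $s$, Step 2 shows that the integrand tends to its derivative as $\sigma\to*$. By dominated convergence,
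$$f_j(\sigma y)/\sigma\to\psi_*(y)-\psi_*(0,y_{-j}).$$
Multiply by $\lambda_j$, sum over $j$, and use $r(\sigma y)=\sigma r(y)$. This gives
$$\alpha r(y)\le\sum_j\lambda_j[\psi_*(y)-\psi_*(0,y_{-j})]\le\beta r(y).$$
By continuity this holds for all $y\ge0$. Lemma 2.2, applied to $v(S)=\psi_*(\mathbf 1_S)$, yields $\psi_0(\mathbf 1)\ge\alpha\Phi_\lambda(L)$ and $\psi_\infty(\mathbf 1)\le\beta\Phi_\lambda(L)$. Using (7) and the definition of $\psi_\infty$, we obtain
$$\alpha\Phi_\lambda(L)\le\langle\Gamma(\sigma L),L\rangle\le\beta\Phi_\lambda(L)\qquad\text{for all }\sigma>0.\tag{8}$$
This contains the first inequality in (6).

*Step 4: comparing two profiles.* Monotonicity, together with (8) for $L'$, gives
$$\langle\Gamma(L),\sigma L'-L\rangle\le\sigma\beta\Phi_\lambda(L')-\langle\Gamma(\sigma L'),L\rangle .\tag{9}$$
Choose $c>0$ with $cL\le L'$. The subgradient inequality and $\xi_j\ge0$ imply
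$$-\sigma c\,\langle G_j(\sigma L'),L_j\rangle\le\xi_j\big(\sigma(L'_j-cL_j),\sigma L'_{-j}\big)\le\sigma\beta R(L').$$
So $-\langle\Gamma(\sigma L'),L\rangle$ is bounded above uniformly in $\sigma$. Divide (9) by $\sigma$ and let $\sigma\to\infty$ to complete the proof of (6).

*Step 5: exact balance.* If $\alpha=\beta=1$, then (6) gives $\langle\Gamma(L),L'-L\rangle\le\Phi_\lambda(L')-\Phi_\lambda(L)$. Along the ray $s\mapsto(sL_j,L_{-j})$, the continuous convex functions $\xi_j/\lambda_j$ and $\Phi_\lambda$ therefore share a subgradient at every $s>0$. They differ by a constant, which is determined at $s=0$. Thus $\xi=\mathrm{Sh}^\lambda$ on positive profiles, and on all profiles by continuity.

Conversely, any choice $\Gamma(L)\in\partial\Phi_\lambda(L)$ shows that $\mathrm{Sh}^\lambda$ is $\lambda$-monotone. ∎

**Corollary 3.3 (Error bound under approximate balance).** *Let $\xi$ be a $\lambda$-monotone charging rule with $R\le\sum_j\xi_j\le(1+h^2)R$, where $0<h\le1$. Then $|\xi_j-\mathrm{Sh}_j^\lambda|\le3h\lambda_j\Phi_\lambda$.*

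*Proof.* By continuity we may take $L$ positive. Put $P=\Phi_\lambda(L)$, $\phi(s)=\Phi_\lambda(sL_j,L_{-j})$ and $\gamma(s)=\langle\Gamma_j(sL_j,L_{-j}),L_j\rangle\ge0$. By (6),
$$(s'-s)\gamma(s)\le(1+h^2)\phi(s')-\phi(s).$$
Integrate over $(0,1)$ with $s'=s+h$, and over $(h,1)$ with $s'=s-h$. Since $\phi$ is non-decreasing,
$$\phi(1-h)-\phi(h)-hP\le\xi_j(L)/\lambda_j\le(1+h)\phi(1+h)-\phi(0).$$
Now use $\phi(1+h)\le(1+h)P$, $\phi(1-h)\ge(1-h)P$ and $\phi(h)\le\phi(0)+hP$. ∎

Both the homogeneity of $R$ and the sign condition on $\xi$ matter. For the scalar cost $(L_1+L_2)^2$, the split $(L_1^2,\ L_2^2+2L_1L_2)$ is monotone and is not the Shapley split. If negative charges were allowed, one could add $\pm\langle L_1,L_2\rangle$ to the Shapley charges of two firms without losing balance or monotonicity.

### 3.2 Equilibria under compatible rules

**Lemma 3.4.** *The inequality $\sum_j\lambda_j^{-1}u_j(\vartheta u_j+\sum_ku_k)\ge0$ holds for all $u\in\mathbb R^g$ if and only if (5) holds.*

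*Proof.* Put $v_j=u_j/\sqrt{\lambda_j}$, $p_j=\sqrt{\lambda_j}$ and $p'_j=1/\sqrt{\lambda_j}$. The form equals $\vartheta\|v\|^2+(p\cdot v)(p'\cdot v)$. Its minimum on the unit sphere is $\vartheta+\frac12(g-\|p\|\|p'\|)$. ∎

For the rule $\mathrm{Sh}^\lambda$, define
$$F^\lambda_{ij}(x)=\lambda_j^{-1}\big[\partial_ic_j(x_j)+b_i(\bar x_i+\vartheta x_{ij})-a_i\big],\qquad\varphi(x)=\sum_t\kappa_t\Phi_\lambda(L^t(x)).$$
A *variational equilibrium* is a point $x\in X$ such that
$$\langle F^\lambda(x),x'-x\rangle+\varphi(x')-\varphi(x)\ge0\qquad\text{for all }x'\in X.\tag{10}$$

**Proposition 3.5 (Existence and uniqueness).** *Let $\xi=\mathrm{Sh}^\lambda$ with compatible $\lambda$. In every market, $F^\lambda$ is monotone, $\varphi$ is convex, and (10) has a solution. Every solution is an equilibrium. If each $c_j$ is strongly convex on $X_j$, then (10) has exactly one solution, and for every $\delta>0$ the game with charges $\xi^\delta$ has exactly one equilibrium.*

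*Proof.* Monotonicity follows from the convexity of the costs and from Lemma 3.4, applied at each node. The function $\varphi$ is convex because $\Phi_\lambda$ is convex and non-decreasing and the shortfalls are convex.

Problem (10) is equivalent to the variational inequality for the continuous map $(x,\theta)\mapsto(F^\lambda(x),1)$ on the compact convex set $\{(x,\theta):x\in X,\ \varphi(x)\le\theta\le\max_X\varphi\}$. It therefore has a solution [8].

If $x'$ differs from $x$ only in the bids of firm $j$, that firm's charge changes by $\lambda_j[\varphi(x')-\varphi(x)]$. The remaining terms of (2) are concave in $x_j$, with gradient $-\lambda_jF_j^\lambda$. So (10) rules out profitable deviations. Strongly convex costs make $F^\lambda$ strongly monotone on $X$, and the solution is then unique.

These arguments also apply to $\xi^\delta$, with $\Phi_\lambda$ replaced by its smoothing. In that case the chain rule shows that the directional derivative $\varphi'(x;d)$ is the sum of the directional derivatives along the components $d_j$. Adding the firms' first-order conditions, with factors $1/\lambda_j$, shows that every equilibrium solves the smoothed version of (10). ∎

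### 3.3 Equilibria under all other rules

We now describe the interactions that a given rule can create. For $J\in\mathbb R^{g\times g}$ and $u\in\mathbb R^g$, let
$$Q_j^J(u)=\tfrac12J_{jj}u_j^2+u_j\sum_{k\ne j}J_{jk}u_k,\qquad\text{so that }\ \partial_jQ^J_j(u)=(Ju)_j .$$
Let $\mathcal K$ be the set of finite sums of matrices of the following three kinds:

1. *cost matrices*, which are diagonal and non-negative;
2. *price matrices* $D(\vartheta I+\mathbf 1\mathbf 1^T)D$, with $D$ diagonal;
3. *charge matrices*, with entries $J_{jk}=d_j^T\,\nabla^2_{L_jL_k}\xi_j^\delta(L)\,d_k$, where $\delta>0$, $L$ is positive and $d_1,\dots,d_g\in\mathbb R^\Omega$.

The set $\mathcal K$ is a convex cone, and it is closed under $J\mapsto DJD$ for diagonal $D$.

In the constructions below, a firm's bids are affine functions of variables that range over a box. A *riskless* node has capacities above all possible bids and forms a period of its own. For each variable we add a riskless node with price zero, at which the owner bids that variable plus a constant. Costs and bounds on the variables then become costs and linear constraints on the bids.

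**Lemma 3.6 (Simulation).** *Let $J\in\mathcal K$, $U>0$ and $\eta>0$. There are finitely many periods, affine bid maps $x_j(u_j)$ that are positive on $[-U,U]$, and convex quadratic costs in $u_j$, all with rational data, such that the shortfalls are affine in $u$ on $[-U,U]^g$ and*
$$\big|-\pi_j(x(u))-Q_j^J(u)-n_j(u_{-j})\big|\le\eta\qquad\text{for all }j\text{ and }u\in[-U,U]^g,$$
*for some functions $n_j$ that do not depend on $u_j$.*

*Proof.* Contributions from disjoint sets of periods add, so it suffices to treat each kind of matrix. Terms linear in $u_j$ can be cancelled by the cost $c_j$. A cost matrix is produced by the costs $\frac12J_{jj}u_j^2$. A price matrix is produced by one riskless node with $b_i=1$ and bids $D_{jj}u_j$ plus a large constant.

Consider a charge matrix, and put $L(u)=(L_k+hu_kd_k)_k$. For small $h>0$ this profile is positive on $[-U,U]^g$. By Taylor's theorem,
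$$h^{-2}\xi_j^\delta(L(u))=Q_j^J(u)+(\text{a term linear in }u_j)+(\text{a function of }u_{-j})+O(h),$$
uniformly in $u$. Fix $h$ so that the remainder is at most $\eta/3$. Since $\xi$ is uniformly continuous on compact sets, there are finitely many points $Z_t$ in the support of $Z$, and numbers $\kappa_t>0$, such that
$$\Big|h^{-2}\xi_j^\delta(L(u))-\sum_t\kappa_t\,\xi_j(L(u)+\delta Z_t)\Big|\le\eta/3\quad\text{for all }j\text{ and }u.$$

Create a period for each $t$, with rate $\kappa_t$ and one node for each scenario $\omega$. Prices at these nodes are zero. At node $\omega$, every firm has capacity zero in scenario $\omega$ and ample capacity otherwise. A firm's shortfall vector in this period then equals its bid vector. Let the bids be $L(u)+\delta Z_t$.

Finally, profits depend continuously on the finitely many numbers used. These can be replaced by rationals at a further error of at most $\eta/3$. ∎

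The next lemma combines Theorem 3.2 with a separation argument, similar to the one that produces diagonal scalings in robust control [18].

**Lemma 3.7.** *Let $\xi$ be a balanced charging rule that is not compatible. Then*

(a) *some $J\in\mathcal K$ has all row sums negative;*

(b) *some $J'\in\mathcal K$ is not symmetric.*

*Proof.* (a) Suppose not. The convex cone $\{J\mathbf 1:J\in\mathcal K\}$ then misses the open negative orthant. Hence there is a non-zero $w\ge0$ with $w^TJ\mathbf 1\ge0$ for all $J\in\mathcal K$. Replacing $J$ by $DJD$ with $D=\mathrm{diag}(u)$ gives
$$\sum_jw_ju_j(Ju)_j\ge0\qquad\text{for all }J\in\mathcal K,\ u\in\mathbb R^g.\tag{11}$$

First take $J=\vartheta I+\mathbf 1\mathbf 1^T$. If $w_j=0<w_k$, the vector with $u_k=1$, $u_j=-3$ and zeros elsewhere violates (11). So $w>0$, and the weights $\lambda_j=1/w_j$ are compatible by Lemma 3.4.

Next apply (11) to the charge matrices. It says that the Jacobian of $\Gamma^\delta=(\lambda_j^{-1}\nabla_{L_j}\xi_j^\delta)_j$ has a non-negative quadratic form at every positive profile. Thus $\Gamma^\delta$ is monotone, and each $\xi_j^\delta$ is convex in $L_j$. These convex functions are locally bounded, uniformly for $\delta\le1$. Therefore $\Gamma^\delta(L)$ stays bounded as $\delta\to0$, for each positive $L$.

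By Tychonoff's theorem, $\Gamma^\delta$ converges pointwise along a subnet. Monotonicity and the subgradient inequalities pass to the limit, so $\xi$ is $\lambda$-monotone. Theorem 3.2 gives $\xi=\mathrm{Sh}^\lambda$, a contradiction.

(b) This is the potential argument of [12,19]. If all charge matrices are symmetric, the field $(\nabla_{L_j}\xi_j^\delta)_j$ has a symmetric Jacobian. It is then the gradient of a function $\Psi^\delta$ with $\Psi^\delta(0)=0$, and
$$\Psi^\delta(L)-\Psi^\delta(0,L_{-j})=\xi^\delta_j(L)-\xi_j^\delta(0,L_{-j})\to\xi_j(L).$$
Setting the shortfalls to zero one firm at a time shows that $\Psi^\delta$ has a pointwise limit $\Psi$. This limit satisfies $\xi_j(L)=\Psi(L)-\Psi(0,L_{-j})$. Balance and Lemma 2.2 give $\Psi=\Phi_{\mathbf 1}$. So $\xi$ is the Shapley rule, which is compatible, a contradiction. ∎

**Proposition 3.8 (Multiple equilibria).** *Let $\xi$ be a balanced, convex charging rule that is not compatible. There is a market, with each $c_j$ strongly convex on $X_j$, that has at least two equilibria under $\xi$ and under $\xi^\delta$ for all sufficiently small $\delta$.*

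*Proof.* By Lemma 3.7(a), there are $J\in\mathcal K$ and $s>0$ with $J\mathbf 1\le-3s\mathbf 1$. The function $m_j(u)=Q_j^J(u)+\frac s2u_j^2+su_j$ satisfies $\partial_jm_j(0)>0>\partial_jm_j(\mathbf 1)$. Hence, for some $\sigma\in(0,1)$ and all $j$,
$$m_j(-\sigma e_j)<m_j(0),\qquad m_j(\mathbf 1+\sigma e_j)<m_j(\mathbf 1),$$
where $e_j$ is the $j$th unit vector.

Apply Lemma 3.6 with $U=2$, and add the cost $\frac s2u_j^2+su_j$. If $\eta$ is small, the same strict inequalities hold for $-\pi_j$, both under $\xi$ and under $\xi^\delta$ with small $\delta$. The function $-\pi_j$ is convex in $u_j\in[-2,2]$. It is therefore increasing on $[0,1]$ when all rivals choose $0$, and decreasing on $[0,1]$ when they all choose $1$. Restrict every $u_j$ to $[0,1]$. Both $0$ and $\mathbf 1$ are then equilibria. ∎

## 4. The complexity of computing equilibria

Standard methods solve the market under a compatible rule, as Section 4.1 shows. In Section 4.2 we use the two matrices of Lemma 3.7 to encode a PPAD-hard problem under any other rule.

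### 4.1 Algorithms for compatible rules

**Proposition 4.1 (Exact computation).** *Fix $g$, and let $\rho=\mathrm{CVaR}_\tau$ and $\xi=\mathrm{Sh}^\lambda$ with compatible $\lambda$. If $\lambda$, $\tau$, the probabilities and the market data are rational, an exact equilibrium can be computed in polynomial time.*

*Proof.* By (3) and (4), $\varphi$ is a non-negative rational combination of at most $2^gT$ terms $\mathrm{CVaR}_\tau(\sum_{j\in S}L_j^t(x))$. The shortfalls are non-negative, so we may take $m\ge0$ in (1). Introduce a non-negative variable for each such $m$ and for each positive part. This gives a rational polyhedron $P$ of polynomial size, contained in a non-negative orthant and projecting onto $X$, with
$$\varphi(x)=\min\{f^Tv:(x,v)\in P\}\quad\text{for }x\in X.$$

The solutions of (10) are the $x$-components of the solutions of the variational inequality on $P$ with the monotone affine map $(F^\lambda(x),f)$. Its Karush–Kuhn–Tucker system is a solvable linear complementarity problem with a positive semidefinite matrix. Such problems can be solved in polynomial time [16]. ∎

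When $g$ is large, sampling avoids the enumeration of coalitions. The following is an application of stochastic approximation (cf. [13]), and it holds for every coherent $\rho$.

Let $\mathbf Z$ be a non-empty closed convex set of decision vectors $z$ that include the bids $x$. Let $\mathbf F$ be $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathbf Z$, and let $z^*$ solve (10) with $(\mathbf Z,\mathbf F)$ in place of $(X,F^\lambda)$. This covers our markets with compatible weights and strongly convex costs. With $\lambda=\mathbf 1$ it also covers the regularized two-settlement game of [15] with Shapley charges in place of the stand-alone penalties, under the assumptions of [15, Proposition 3.6].

At step $k$, draw fresh lifetimes $E_j$. Let $s^k$ be a subgradient at $z^k$ of
$$z\mapsto\sum_t\kappa_t\int_0^\infty R\big(L^t_{S(r)}(x)\big)\,dr .$$
This requires $g$ subgradients of $\rho$ per period. Set
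$$z^{k+1}=\Pi_{\mathbf Z}\big(z^k-\gamma_k(\mathbf F(z^k)+s^k)\big),\qquad\gamma_k=\frac2{\mu(k+k_0)},\quad k_0=\Big\lceil\frac{4\ell^2}{\mu^2}\Big\rceil .$$

**Proposition 4.2 (A sampled projection scheme).** *With $V^2=2|\mathcal N|(\max_t\kappa_t)^2\sum_j\lambda_j^{-2}$ and any $z^0\in\mathbf Z$,*
$$\mathbb E\|z^k-z^*\|^2\le\frac{\max\{k_0\|z^0-z^*\|^2,\ 32V^2/\mu^2\}}{k+k_0}.$$

*Proof.* By (3), the conditional mean of $s^k$ is a subgradient of $\varphi$. A coherent risk measure is 1-Lipschitz in the maximum norm. So the coordinate of $s^k$ for $x_{ij}$, with $i\in\mathcal N_t$, lies in $[0,\kappa_tE_j]$. Hence $\mathbb E\|s^k\|^2\le V^2$, and $\varphi$ is $V$-Lipschitz.

There is $s^*\in\partial\varphi(z^*)$ such that $z^*=\Pi_{\mathbf Z}(z^*-\gamma(\mathbf F(z^*)+s^*))$ for all $\gamma>0$. Let $d_k=\mathbb E\|z^k-z^*\|^2$. Non-expansiveness of the projection and monotonicity of $\partial\varphi$ give
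$$d_{k+1}\le(1-2\gamma_k\mu+2\gamma_k^2\ell^2)d_k+8\gamma_k^2V^2\le\Big(1-\frac2{k+k_0}\Big)d_k+\frac{32V^2}{\mu^2(k+k_0)^2}.$$
The bound follows by induction. ∎

### 4.2 Hardness for all other rules

Rubinstein [22] proved that it is PPAD-hard to find an approximate equilibrium, at some constant accuracy, in polymatrix games of degree three with two actions per player. Let $y_v$ be the probability that player $v$ takes the first action, and let $(My+q)_v$ be the expected disadvantage of that action. His result then takes the following form.

**Theorem 4.3 ([22]).** *There is a rational $\epsilon_0>0$ for which the following problem is PPAD-hard. The input is a rational vector $q$ and a rational $m\times m$ matrix $M$ with zero diagonal, entries in $[-2,2]$, and at most three non-zero entries in each row and column. The task is to find $y\in[0,1]^m$ with*
$$(y_v-y')(My+q)_v\le\epsilon_0\qquad\text{for all }v\text{ and }y'\in[0,1].\tag{12}$$

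We build this problem from the matrices in $\mathcal K$. The construction resembles the synthesis of electrical networks from negative resistors and gyrators [3].

A *circuit* consists of scalar variables $u_v$, each owned by a firm, and finitely many *blocks*. A block is a pair $(J,\Lambda)$, where $J\in\mathcal K$ and $\Lambda$ is a 0–1 matrix with $g$ rows whose $j$th row is supported on the variables of firm $j$. The block gives firm $j$ the loss $Q_j^J(\Lambda u)$, and we call $(\Lambda u)_j$ that firm's *input*. The matrix of the circuit is $A=\sum\Lambda^TJ\Lambda$, summed over the blocks. Changing a single variable $u_v$ by $s$ changes its owner's loss by
$$s(Au)_v+\tfrac12A_{vv}s^2.\tag{13}$$

A square matrix $H$ is a *P-matrix* if all its principal minors are positive. Equivalently [5, Theorem 3.3.4], there is $c>0$ such that
$$\max_ve_v(He)_v\ge c\|e\|_\infty^2\quad\text{for all vectors }e.\tag{14}$$

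A *gadget* is a circuit whose variables are two *ports* $y=(y_1,y_2)$ and a possibly empty vector $h$ of *hidden* variables, such that $A_{hh}$ is a P-matrix. Its *response* is the Schur complement
$$A_{yy}-A_{yh}A_{hh}^{-1}A_{hy}.$$
Multiplying all blocks by a positive number multiplies the response by that number. Joining gadgets with the same ports and disjoint hidden variables adds their responses.

**Lemma 4.4.** *Let $\xi$ be a balanced charging rule that is not compatible. There is a firm $j_0$ such that every real $2\times2$ matrix is the response of a gadget whose ports belong to $j_0$.*

*Proof.* *Symmetric responses.* Take $J$ from Lemma 3.7(a). Choose $s>0$ so that $\tilde J=J+sI\in\mathcal K$ still has negative row sums and has no zero principal minor. Taking $e=\mathbf 1$ in (14) shows that $\tilde J$ is not a P-matrix.

Let $S$ be a minimal set of firms with $\det\tilde J_{SS}<0$, and choose $j_0\in S$. The principal submatrix on $S\setminus j_0$ is a P-matrix. Its Schur complement in $\tilde J_{SS}$ is a ratio of determinants, equal to some $-\nu<0$.

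Let $p$ be one of the vectors $(1,0)$, $(0,1)$, $(1,1)$. Use the block $\tilde J$ with input $p\cdot y$ for firm $j_0$, a new hidden variable for each other firm in $S$, and input zero for the remaining firms. The response is $-\nu pp^T$. A cost matrix gives the response $+pp^T$. The three matrices $pp^T$ span the symmetric $2\times2$ matrices, so every symmetric matrix is a response.

*One non-symmetric response.* By Lemma 3.7(b), some $J'\in\mathcal K$ has $J'_{ik}\ne J'_{ki}$. Introduce a hidden variable $h_1$ for firm $i$ and $h_2$ for firm $k$. Use them as the inputs of a block $J'$, with all other inputs zero.

Couple $y_1$ to $h_1$, and $y_2$ to $h_2$, by the matrix
$$\begin{pmatrix}1+\vartheta&1\\1&1+\vartheta\end{pmatrix}.$$
If the two variables have different owners, a price matrix supplies this coupling. If they have the same owner, cost matrices supply it, with the two variables and their sum as inputs. Add further cost matrices on $h_1$ and $h_2$ until the hidden part $H$ is a P-matrix.

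The circuit matrix is $\begin{pmatrix}(1+\vartheta)I&I\\I&H\end{pmatrix}$, and its response is $(1+\vartheta)I-H^{-1}$. This is not symmetric, because $H_{12}=J'_{ik}\ne J'_{ki}=H_{21}$.

By scaling this gadget and, if necessary, exchanging its ports, we can match any non-zero skew-symmetric part. A symmetric response supplies the remainder. ∎

**Theorem 4.5 (Hardness).** *Fix a balanced charging rule $\xi$ that is not compatible. There are $\epsilon>0$ and a polynomial-time map from instances of (12) to markets with rational data, such that a solution of (12) can be read off from any $\epsilon$-equilibrium of the market.*

*Proof.* *Step 1: the circuit.* Round each entry of $M$ to the nearest multiple of $\epsilon_0/6$. This changes each $(My)_v$ by at most $\epsilon_0/2$, so it suffices to solve the rounded instance to accuracy $\epsilon_0/2$. The entries now lie in a fixed finite set. For each value $a$ in this set, fix a gadget from Lemma 4.4 with response $\begin{pmatrix}0&a\\0&0\end{pmatrix}$.

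Give firm $j_0$ the variables $y_1,\dots,y_m\in[0,1]$ and the linear cost $q\cdot y$. For each non-zero entry $M_{vv'}$, attach a copy of the corresponding gadget to the ports $(y_v,y_{v'})$. Each $y_v$ lies in at most six gadgets.

Within a gadget, put $h^*(y)=-A_{hh}^{-1}A_{hy}y$. Restrict all hidden variables to $[-W,W]$, where the integer $W$ bounds $\|h^*(y)\|_\infty$ for all our gadgets and all $y\in[0,1]^2$. Each variable occurs in at most $K$ blocks. The numbers $W$ and $K$, and the constants below, depend only on the fixed finite list of gadgets.

*Step 2: stable points solve (12).* For $0<\eta\le1$, call $u$ *$\eta$-stable* if no feasible change of one variable lowers its owner's loss by more than $\eta$. Let $u$ be $\eta$-stable.

In a given gadget, put $H=A_{hh}$ and $e=h-h^*(y)$. The marginal losses of its hidden variables are $He$. By (14), some hidden variable $v$ satisfies $e_v(He)_v\ge c\|e\|_\infty^2$. Move it by $-\sigma e_v$, where $\sigma=\min\{1,c/H_{vv}\}$. The move is feasible, and by (13) it lowers the owner's loss by at least $\frac12\sigma c\|e\|^2_\infty$. Hence $\|e\|_\infty\le C_1\sqrt\eta$.

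The marginal losses that a gadget contributes to its ports equal its response applied to $y$, plus $A_{yh}e$. The total marginal loss of $y_v$ therefore differs from $(My+q)_v$ by at most $C_2\sqrt\eta$.

Now move $y_v$ by $\sqrt\eta\,(y'-y_v)$, where $y'\in[0,1]$. The diagonal entries of $A$ are bounded by a constant, so stability and (13) give
$$(y_v-y')(My+q)_v\le C_3\sqrt\eta .$$
Fix a rational $\eta\in(0,1]$ with $C_3\sqrt\eta\le\epsilon_0/2$.

*Step 3: the market.* Apply Lemma 3.6 to each of the finitely many matrices that occur in the gadgets. Use tolerance $\eta/(4K)$, and take $U$ larger than the absolute value of every possible input. This produces a fixed finite list of rational data.

Replace each block of the circuit by a copy of the corresponding periods and costs, in which firm $j$ bids $x_j((\Lambda u)_j)$. Each firm then has a polytope of bids and a convex quadratic cost. The market can be written down in polynomial time.

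A change of one variable affects at most $K$ blocks, and it leaves the owner's terms $n_j$ unchanged. Its effects on the owner's loss in the market and in the circuit thus differ by at most $\eta/2$. Every $(\eta/2)$-equilibrium of the market is therefore $\eta$-stable. By Step 2, its port variables solve (12). ∎

The reduction stores only finitely many rational numbers that depend on $\xi$. It never evaluates the rule.

### 4.3 Summary of mathematical findings

**Theorem 4.6 (Dichotomy).** *Fix $g\ge2$, a coherent risk measure on a finite sample space, a rational conduct parameter $\vartheta\in[0,1]$, and a balanced charging rule $\xi$. Consider the markets of Section 2.1.*

(a) *Suppose $\xi=\mathrm{Sh}^\lambda$ for weights that satisfy (5). Then every market has an equilibrium that solves the monotone problem (10). With strongly convex costs, each smoothed game has exactly one equilibrium. For CVaR with rational weights and data, an exact equilibrium can be computed in polynomial time.*

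(b) *Otherwise, there is $\epsilon>0$ for which finding an $\epsilon$-equilibrium is PPAD-hard. If $\xi$ is also convex, some market with strongly convex costs has at least two equilibria for all sufficiently small smoothing parameters.*

*If $\vartheta=0$, or if $\xi$ is anonymous, case (a) holds exactly when $\xi$ is the Shapley rule.*

*Proof.* Part (a) is Propositions 3.5 and 4.1. Part (b) is Theorem 4.5 and Proposition 3.8. The case $\vartheta=0$ was noted after Definition 2.3.

It remains to show that an anonymous rule $\mathrm{Sh}^\lambda$ is the Shapley rule. If $\rho$ is additive on $\mathbb R_+^\Omega$, then $\mathrm{Sh}_j^\lambda(L)=\rho(L_j)$ for every $\lambda$. Otherwise, choose $Y,Y'\ge0$ with
$$\Delta=\rho(Y)+\rho(Y')-\rho(Y+Y')>0.$$
Let firms $i$ and $k$ have shortfalls $Y$ and $Y'$, and let the others have none. By (4), firm $i$ pays
$$\rho(Y)-\frac{\lambda_i}{\lambda_i+\lambda_k}\,\Delta .\tag{15}$$
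Exchanging the two firms and using anonymity gives $\lambda_i=\lambda_k$. ∎

When each charge is convex and non-decreasing in the firm's own shortfall, equilibria always exist, and (b) concerns only the difficulty of finding them. For other rules, (b) says that no polynomial-time algorithm returns an $\epsilon$-equilibrium of every market unless all of PPAD can be solved in polynomial time. Equilibria may also fail to exist under those rules.

## 5. Insights for market design

Throughout this section $\rho$ is not additive, so that (15) determines the weights up to scale.

### 5.1 Seniority and pro rata charges

A seniority rule orders the firms and charges each one for the risk that it adds to its predecessors. It gives the whole benefit $\Delta$ in (15) to the later firm. No positive weights do this, so the rule falls under Theorem 4.6(b).

The pro rata rule is $\xi_j=R(L)\,\rho(L_j)/\sum_k\rho(L_k)$, with $0/0=0$. It divides $\Delta$ in shares that change when a constant is added to $Y$. It is therefore not a weighted Shapley rule, and it also falls under Theorem 4.6(b).

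### 5.2 Preferential treatment

A regulator may wish to give one class of generators a larger share of the diversification benefit. Suppose half of the firms have weight $r$ and the others have weight $1$. Condition (5) becomes
$$\sqrt r+1/\sqrt r\le2+4\vartheta/g .$$
For a Cournot duopoly, the largest compatible ratio is $7+4\sqrt3\approx13.9$. For many firms it is $1+O(\sqrt{\vartheta/g})$. The room for such a preference thus vanishes as the market becomes competitive.

### 5.3 Stand-alone charges

The charges $\xi_j=\rho(L_j)$ are monotone, but they collect more than $R$. By Theorem 3.2, the Shapley rule is the only charging rule that removes this surplus and keeps ordinary monotonicity. By Corollary 3.3, a monotone rule with a uniformly small relative surplus is already close to it. Proposition 4.2 shows that the change can be made within the regularized two-settlement model of [15], with a convergent projection scheme.

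## 6. Summary

We have classified the continuous, non-negative rules that divide a coherent measure of system shortfall among the firms that cause it. Monotone marginal charges force the Shapley rule, and weighted monotonicity forces a weighted Shapley rule. In multi-period markets with affine prices, convex quadratic costs and polyhedral bid sets, the weights in (5) lead to a monotone problem. Every other balanced rule makes equilibrium computation PPAD-hard.

Two cases remain open. Discontinuous rules, such as the Euler allocation of CVaR on a finite sample space, are outside our class. We also do not know which further rules become tractable when bids in different periods are linked by ramping constraints alone.

## References

[1] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath, *Coherent measures of risk*, Math. Finance 9 (1999), pp. 203–228.

[2] H. Attouch, Z. Chbani, and A. Moudafi, *Recession operators and solvability of variational problems in reflexive Banach spaces*, in *Calculus of Variations, Homogenization and Continuum Mechanics*, World Scientific, 1994.

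[3] H.J. Carlin and D.C. Youla, *Network synthesis with negative resistors*, Proc. IRE 49 (1961), pp. 907–920.

[4] H.-L. Chen, T. Roughgarden, and G. Valiant, *Designing network protocols for good equilibria*, SIAM J. Comput. 39 (2010), pp. 1799–1832.

[5] R.W. Cottle, J.-S. Pang, and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[6] P. Csóka and M. Pintér, *On the impossibility of fair risk allocation*, B.E. J. Theor. Econ. 16 (2016), pp. 143–158.

[7] M. Denault, *Coherent allocation of risk capital*, J. Risk 4 (2001), pp. 1–34.

[8] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[9] B. Gangwani and A. Sinha, *Data-driven games with coherent risk measures*, arXiv:2605.19302, 2026.

[10] R. Gopalakrishnan, J.R. Marden, and A. Wierman, *Potential games are necessary to ensure pure Nash equilibria in cost sharing games*, Math. Oper. Res. 39 (2014), pp. 1252–1296.

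[11] M. Hajiaghayi and M. Mahdavi, *Sharp complexity thresholds for network Cournot competition*, arXiv:2611.24931, 2026.

[12] S. Hart and A. Mas-Colell, *Potential, value, and consistency*, Econometrica 57 (1989), pp. 589–614.

[13] H. Jiang and H. Xu, *Stochastic approximation approaches to the stochastic variational inequality problem*, IEEE Trans. Automat. Control 53 (2008), pp. 1462–1475.

[14] E. Kalai and D. Samet, *On weighted Shapley values*, Int. J. Game Theory 16 (1987), pp. 205–222.

[15] A. Kannan, U.V. Shanbhag, and H.M. Kim, *Addressing supply-side risk in uncertain power markets: stochastic Nash models, scalable algorithms and error analysis*, Optim. Methods Softw. 28 (2013), pp. 1095–1138.

[16] M. Kojima, S. Mizuno, and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program. 44 (1989), pp. 1–26.

[17] K. Kollias and T. Roughgarden, *Restoring pure equilibria to weighted congestion games*, ACM Trans. Econ. Comput. 3 (2015), article 21.

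[18] A. Megretski and S. Treil, *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control 3 (1993), pp. 301–319.

[19] D. Monderer and L.S. Shapley, *Potential games*, Games Econ. Behav. 14 (1996), pp. 124–143.

[20] R.T. Rockafellar and S. Uryasev, *Optimization of conditional value-at-risk*, J. Risk 2 (2000), pp. 21–41.

[21] J.B. Rosen, *Existence and uniqueness of equilibrium points for concave n-person games*, Econometrica 33 (1965), pp. 520–534.

[22] A. Rubinstein, *Inapproximability of Nash equilibrium*, SIAM J. Comput. 47 (2018), pp. 917–959.
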